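# A Short Proof of Asymptotic Efficiency in the Li–Sekar–Zhang Capacity Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owners of small renewable generators choose both how much capacity to build and what price to ask. Li, Sekar and Zhang modeled these choices as a two-level game. For $N$ producers with equal investment costs and i.i.d. random outputs, they showed that payments at every Nash equilibrium exceed investment costs by $O(N^{-1/4})$. We give a short, self-contained proof that improves the bound to $O(N^{-1/2})$. Outputs need only be bounded and nonconstant, and demand independent of them and bounded above and away from zero. Like the original, the proof concerns the capacity game with their closed-form payments. It also applies directly to price equilibria having the support structure from which they derive those payments. Neither proof covers arbitrary price equilibria.

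## 1 Introduction

Solar generation in a distribution system is typically spread over many private owners. Once panels are installed, energy costs almost nothing to produce. A natural test of such a market is therefore whether consumers pay much more than the cost of the panels.

Acemoglu, Bimpikis and Ozdaglar [2] studied firms that choose capacities and then prices, and found that equilibria with deterministic supply can be very inefficient. Taylor and Mathieu [3] analyzed pricing by two producers with random supply and fixed capacities. Li, Sekar and Zhang [1] combined investment with random supply. Their main result, Theorem 3 of [1], states that at every equilibrium the excess of payments over investment costs vanishes polynomially in the number $N$ of producers.

Their proof is the only one we know of. It first bounds equilibrium capacities by comparison with a symmetric equilibrium, obtained from a social planner's problem. It then writes down the first-order condition of the smallest producer and separates two regimes, according to whether $\sum_i C_i/\max_i C_i$ exceeds a multiple of $N^{3/4}$. One regime requires the Berry–Esseen theorem, and balancing the two gives the rate $N^{-1/4}$.

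In this paper, we keep their idea of letting the smallest producer expand, and finish with one estimate. Let $a$ be the smallest capacity and $b$ the capacity of the producer that determines the price level. The first-order condition bounds the markup by a multiple of $aq/b$, where $q$ is the probability that total supply falls in a certain interval of length $b$. Since all $N$ producers have capacity at least $a$, we have $q=O\big(b/(a\sqrt N)\big)$. Both capacities cancel, so the shape of the equilibrium plays no role. Our contributions are as follows.

1. We prove Theorem 3 of [1], for the payments specified there, without the planner's problem, the symmetric equilibrium, the two regimes or normal approximation. The proof quotes no result from [1] or from the other references.
2. The same argument gives the rate $N^{-1/2}$ with explicit constants. It also covers the extensions to additively correlated outputs and unequal costs, Theorems 5 and 8 of [1].

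The estimate on $q$ is a classical one of Kolmogorov–Rogozin type [4]. We prove it in a few lines using the clipped test function familiar from Stein's method [5, Ch. 3]. The broader principle that independent noise leaves few players pivotal appears in Al-Najjar and Smorodinsky [6].

Section 2 sets up the model and explains the scope of the payment formula. Section 3 defines efficiency, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Technical preliminaries

### 2.1 Renewable production model

Producer $i\in\{1,\dots,N\}$ installs capacity $C_i\ge0$ at unit cost $\gamma_i>0$ and generates $C_iZ_i$. It is *active* if $C_i>0$. Demand is $D$, and total supply is $S=\sum_iC_iZ_i$.

**[A1]** $Z_i=\bar Z+\hat Z_i$ takes values in $[0,1]$. The $\hat Z_i$ are i.i.d. with variance $\sigma^2>0$, and are jointly independent of $(\bar Z,D)$.

**[B1]** $0<D_{\min}\le D\le D_{\max}$.

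Write $\mu=\mathbb E Z_i$. The i.i.d. model is the case $\bar Z=0$. Independence from demand is implicit in [1], and we do not need the density assumed there. Any other bound on $Z_i$ reduces to $1$ by changing the unit of capacity.

### 2.2 Capacity game

Let $\pi_i(\mathbf C)$ be the expected payment to producer $i$ at the capacity vector $\mathbf C$. This vector is a *Nash equilibrium* if, for every $i$, the capacity $C_i$ maximizes the profit
$$\pi_i(x,\mathbf C_{-i})-\gamma_ix\qquad\text{over }x\ge0.$$

The payments are built from two quantities:
$$g(x)=\mathbb E\min(D,xZ_1),\qquad M_k(\mathbf C)=\mathbb E\min\Big(\big(D-\sum_{i\ne k}C_iZ_i\big)^+,\ C_kZ_k\Big).$$
Producer $k$ expects to sell $g(C_k)$ if it is served first and $M_k$ if it is served last, so $M_k\le g(C_k)$. The function $g$ is concave, $g(0)=0$, and $0<g(x)\le\min(\mu x,D_{\max})$ for $x>0$.

All payments vanish at $\mathbf C=0$. Otherwise,
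$$\pi_i(\mathbf C)=\ell(\mathbf C)\,g(C_i),\qquad \ell(\mathbf C)=\max_{k\in K(\mathbf C)}\frac{M_k(\mathbf C)}{g(C_k)}\in[0,1].\tag{1}$$
We treat two choices of $K$ together.

- **Rule (F):** $K(\mathbf C)$ is the set of producers of largest capacity. Then (1) is exactly the formula (3)–(4) of [1], and the game is the one analyzed there.
- **Rule (E):** $K(\mathbf C)$ is the set of all active producers. We derive this rule next.

### 2.3 Price sub-game

After observing capacities, but before outputs and demand are realized, the active producers independently draw bids in $[0,1]$. Consumers buy in increasing order of bids, pay as bid, and obtain any remainder from the grid at price $1$. Citing [2], [3], the analysis in [1] starts from the following description of a mixed price equilibrium.

**[S]** The supports of the bid distributions share a lowest point and share the highest point $1$. At most one distribution has an atom at $1$.

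**Proposition 1.** *Under A1 and B1, if a price equilibrium at $\mathbf C\ne0$ satisfies S, then its payments are given by (1) with rule (E).*

**Remark (scope).** One must either take (1) as the definition of the game or assume a property such as S. With three or more asymmetric firms, supports can differ even in deterministic models [7]. In the present model, Proposition 1 of [1], which identifies rule (F) with equilibrium revenue, fails at some capacity vectors.

For example, let the $Z_i$ be i.i.d. uniform. Let $D=21$ with probability $1/20$ and $D=1$ otherwise, so $\mathbb ED=2$. Give 22 producers capacity $1$ and one producer capacity $x$. As $x\to\infty$, we have $g(x)\to2$ and $\lim M_{23}\ge(21-11)/20$, so $\liminf\ell\ge1/4$. Since $g(1)=1/2$, either rule pays the small producers at least $11/4-o(1)$ in total. No bids in $[0,1]$ can collect more than $\mathbb ED=2$.

## 3 Evaluation metric

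Following [1], the *market efficiency* of a nonzero equilibrium is
$$\xi=\frac{\sum_i\gamma_iC_i}{\sum_i\pi_i(\mathbf C)}.$$
Each producer can secure zero profit by not investing, so $\xi\le1$. The game is *asymptotically efficient* if $\xi\to1$ as $N\to\infty$ along every sequence of such equilibria.

Some randomness is necessary. With $Z_i=1$, constant demand and a common cost $\gamma<1$, efficiency equals $\gamma$ however many producers there are [1, Sec. 3.3].

## 4 Main results

### 4.1 Efficiency of Nash equilibrium

Our first statement contains Theorem 3 of [1], with exponent $1/2$ and no lower bound on $N$.

**Theorem 1.** *Assume A1 with $\bar Z=0$, B1, and $\gamma_i=\gamma$ for all $i$. Let payments follow (1) with rule (F) or (E). Then every Nash equilibrium $\mathbf C$ satisfies*
$$\sum_{i=1}^N\pi_i(\mathbf C)\le\gamma\sum_{i=1}^NC_i+\alpha N^{-1/2},$$
*where $\alpha$ depends only on $\gamma,\sigma,D_{\min},D_{\max}$. Moreover, $\xi=1-O(N^{-1/2})$ uniformly over nonzero equilibria. If $\gamma<\mu$, every equilibrium is nonzero.*

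### 4.2 Correlated generation and asymmetric investment prices

A common shock and unequal costs add no work, so we prove Theorem 1 in the following more general form.

**Theorem 2.** *Assume A1 and B1, and let payments follow (1) with rule (F) or (E). Put*
$$\gamma=\min_i\gamma_i,\qquad\gamma_{\max}=\max_i\gamma_i,\qquad\beta=\frac{3}{\gamma\sigma}+\frac{3D_{\max}}{\gamma^2D_{\min}}.$$
*Then every Nash equilibrium $\mathbf C$ satisfies*
$$\sum_iC_i\le\frac{3D_{\max}}{\gamma^2},\qquad\pi_i(\mathbf C)\le\Big(\gamma_{\max}+\frac{\beta}{\sqrt N}\Big)C_i\quad\text{for all }i.\tag{2}$$
*In particular, $\sum_i\pi_i(\mathbf C)\le\gamma_{\max}\sum_iC_i+\alpha N^{-1/2}$ with $\alpha=3\beta D_{\max}/\gamma^2$.*

The proof considers only two kinds of deviation: leaving the market and expanding slightly. If payments are defined by price equilibria, it therefore suffices that S holds at $\mathbf C$ and after small unilateral increases in capacity.

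## 5 Conclusions and future work

For the payments (1), the efficiency theorem of Li, Sekar and Zhang follows from one first-order condition and one bound on the probability of a short interval. The simplification comes from measuring the spread of supply at the scale of the smallest capacity. We leave open whether the conclusion survives an arbitrary selection of price equilibria, including those that violate S.

## Appendix A: Proof for Proposition 1

Let $p$ be the common lowest point of the supports, and let $i$ be active. No bid earns $i$ more than $\pi_i$, and each point of its support is a limit of bids earning exactly $\pi_i$.

A bid $p'$ earns at most $p'g(C_i)$, with equality if $p'<p$. Hence $\pi_i=p\,g(C_i)$. The bid $1$ earns at least $M_i$, so $p\ge M_i/g(C_i)$.

Now choose an active $k$ none of whose rivals has an atom at $1$. Along its optimal bids tending to $1$, it is served last with probability tending to one. Thus $\pi_k=M_k$, and $p=M_k/g(C_k)$ is the maximum in (1). ∎

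## Appendix B: Proof for Theorems 1 and 2

### B.1 A useful lemma

**Lemma 1.** *Assume A1. If $0\le a\le b$ and $C_i\ge a$ for all $i$, then*
$$a\Pr(D\le S\le D+b)\le\frac{3b}{\sigma\sqrt N}.$$

*Proof.* Put $Y=S-D-b/2$, so that the event is $A=\{|Y|\le b/2\}$. Let $h(y)$ be $y$ clipped to $[-3b/2,3b/2]$.

Fix $i$, take an independent copy $\hat Z_i'$ of $\hat Z_i$, and put $\delta=\hat Z_i-\hat Z_i'\in[-1,1]$. Exchanging the two copies sends $(\delta,Y)$ to $(-\delta,Y-C_i\delta)$. Therefore
$$
\begin{aligned}
2\,\mathbb E\big[(\hat Z_i-\mathbb E\hat Z_i)h(Y)\big]
&=\mathbb E\big[\delta\big(h(Y)-h(Y-C_i\delta)\big)\big]\\
&\ge\mathbb E\big[\delta\big(h(Y)-h(Y-a\delta)\big)\mathbf 1_A\big]\\
&=a\,\mathbb E[\delta^2\mathbf 1_A]\ \ge\ a\sigma^2\Pr(A).
\end{aligned}
$$
The second line holds because $h$ is nondecreasing and $C_i\ge a$. For the third, neither $Y$ nor $Y-a\delta$ is clipped on $A$, and $\delta$ has conditional variance $\sigma^2$ given the original variables.

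Sum over $i$. Since $|h|\le3b/2$ and $\mathbb E\big|\sum_i(\hat Z_i-\mathbb E\hat Z_i)\big|\le\sigma\sqrt N$, we obtain $Na\sigma^2\Pr(A)\le3b\sigma\sqrt N$. ∎

### B.2 Proof for Theorem 2

The case $\mathbf C=0$ is trivial. Otherwise, let $k$ attain the maximum in (1), and put
$$\ell=\ell(\mathbf C),\qquad a=\min_iC_i,\qquad b=C_k,\qquad R=D-\sum_{i\ne k}C_iZ_i.$$
No producer gains by leaving the market, so
$$\gamma C_i\le\pi_i\le g(C_i)\le\min(C_i,D_{\max})\quad\text{for all }i.\tag{3}$$
In particular, $\gamma\le1$. For producer $k$ we also have
$$\gamma b\le\pi_k=M_k=\mathbb E\min(R^+,bZ_k)\le b\,\mathbb E[Z_k\mathbf 1\{R>0\}].\tag{4}$$

**Step 1: total capacity is bounded.** Let $B_i$ be the event that the producers outside $\{i,k\}$ supply less than $D$. It contains $\{R>0\}$ and is unchanged by exchanging $Z_i$ and $Z_k$. By (3), on $B_i$ we have $S\le L:=3D_{\max}/\gamma$. Hence (4) gives
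$$\gamma\le\mathbb E[Z_k\mathbf 1_{B_i}]=\mathbb E[Z_i\mathbf 1_{B_i}]\le\mathbb E[Z_i\mathbf 1\{S\le L\}].$$
Multiplying by $C_i$ and summing yields $\gamma\sum_iC_i\le\mathbb E[S\mathbf 1\{S\le L\}]\le L$. This is the first bound in (2).

**Step 2: a smallest producer does not gain by expanding.** Put $q=\Pr(0<R\le bZ_k)$. We claim that
$$\ell\,g'(a)\le\gamma_{\max}+\frac{g(a)}{g(b)}\,q.\tag{5}$$
All derivatives are taken from the right. They pass under expectations by dominated convergence, since the integrands are piecewise linear and 1-Lipschitz.

If $a<b$, let a producer $j$ of capacity $a$ expand by a small $t\ge0$. Under either rule $k$ stays in $K$, so $j$ is paid at least
$$\frac{g(a+t)}{g(b)}\,\mathbb E\min\big((R-tZ_j)^+,bZ_k\big),$$
with equality at $t=0$. By the equilibrium condition, the derivative of this expression at $0$ is at most $\gamma_j$:
$$\ell\,g'(a)-\frac{g(a)}{g(b)}\,\mathbb E[Z_j\mathbf 1\{0<R\le bZ_k\}]\le\gamma_j.$$
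Since $Z_j\le1$, this gives (5).

If $a=b$, let $k$ itself expand by $t$. It stays in $K$ and is paid at least $\mathbb E\min(R^+,(b+t)Z_k)$, with equality at $t=0$. Thus $\mathbb E[Z_k\mathbf 1\{R>bZ_k\}]\le\gamma_k$. Concavity of $g$ and (4) now give $\ell g'(b)\le\ell g(b)/b=M_k/b\le\gamma_k+q$, which is again (5).

**Step 3: the capacities cancel.** Since $S-D=bZ_k-R$, the event defining $q$ implies $D\le S\le D+b$. By (3), $g(a)\le a$ and $g(b)\ge\gamma b$. Lemma 1 therefore gives
$$\frac{g(a)}{g(b)}\,q\le\frac{aq}{\gamma b}\le\frac{3}{\gamma\sigma\sqrt N}.$$

The derivative $g'(a)=\mathbb E[Z_1\mathbf 1\{aZ_1<D\}]$ is nonnegative and equals $\mu\le1$ when $a<D_{\min}$. So in all cases $\mu\le g'(a)+a/D_{\min}$. Step 1 gives $a\le3D_{\max}/(\gamma^2N)$. Using $\ell\le1$ and (5), we conclude that
$$\ell\mu\le\gamma_{\max}+\frac{3}{\gamma\sigma\sqrt N}+\frac{3D_{\max}}{\gamma^2D_{\min}N}\le\gamma_{\max}+\frac{\beta}{\sqrt N}.$$
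Since $\pi_i=\ell g(C_i)\le\ell\mu C_i$, the second bound in (2) follows. Summing it over $i$ and applying the first bound gives the final assertion. ∎

### B.3 Proof for Theorem 1

Apply Theorem 2 with $\gamma_{\max}=\gamma$. This gives the payment bound, and for $\mathbf C\ne0$, (2) gives $1\ge\xi\ge\gamma/(\gamma+\beta N^{-1/2})$. If $\gamma<\mu$, then $\mathbf C=0$ is not an equilibrium, because a sole entrant with capacity $D_{\min}$ earns the profit $(\mu-\gamma)D_{\min}>0$. ∎
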